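# Recovering Network Structure from One-Sided Aggregated Relational Data: Optimal Rates and Survey Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aggregated relational data (ARD) are meant to spare researchers a network census. Often each link of interest enters only one agent's answers, because the network is directed or the other agent is not interviewed. I determine, up to logarithmic factors, how well link probabilities can then be estimated under the best estimator and the best non-adaptive survey. Suppose $N$ respondents form independent links to $n\ge N$ contacts, with a probability matrix of fixed rank and entries at most $d/n\le 1/3$. Each answers one of $T$ questionnaires with $K$ questions. The minimax relative mean squared error, capped at one, is $n/(N\min\{K,d\})$ when $KT$ exceeds $d$ by a logarithmic factor. It is $n^2/(NK^2T)$ when $KT$ falls short of $d$ by a squared logarithmic factor. With one questionnaire and probabilities bounded by a constant in $(1/2,1)$, it is $n^3/(NK^3)$ for $K\le n$. The lower bounds allow arbitrary overlapping traits, and penalized regressions attain them.

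## 1 Introduction

Few research budgets can cover a network census. Breza et al. (2020) suggest interviewing only a sample of agents and asking each to count their contacts with each of $K$ traits. Alidaee, Auerbach and Leung (2020), hereafter AAL, ask whether these aggregated relational data (ARD) reveal the link probabilities when the only substantive restriction is low rank. They compare the number of unknowns with the number of answers and state a mean squared error bound of order $1/K$. They leave open how such surveys should be designed.

Their estimand includes links to agents who are never interviewed, and their estimator allows directed networks. In both cases a link is counted by only one agent. I call such data *one-sided*.

This paper makes two contributions. The first is a lower bound that holds for every choice of traits. Suppose links are independent, $N$ respondents answer a common questionnaire about $n\ge N$ potential contacts, and link probabilities are at most $d/n\le 1/3$. Even at rank one, consistent estimation requires

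$$K\gtrsim \min\{d,\ n/\sqrt N\}$$

questions, up to logarithmic factors. When $d\le\sqrt n$, this is about as many questions as a respondent has friends. It follows that no estimator satisfies the bound of AAL in the generality in which it is stated.

The second contribution is a set of surveys and estimators that match the lower bounds at fixed rank, up to logarithmic factors. They show that the rate AAL anticipated can be restored by giving different respondents different questionnaires. Each questionnaire can be short, provided that together they contain somewhat more than $d$ questions.

Breza et al. (2023) prove consistency results for parametric models. Davison and Ward (2026) relate identification and spectral recovery in block models to the trait design. The closest lower bound is due to Tseng (2026), who studies a dense undirected two-community model with full response. For questionnaires that partition the population into $K$ equal groups, he shows that uniform consistency holds exactly when $K/n^{2/3}\to\infty$. Overlapping traits are harder to analyze, because suitable designs encode individual links exactly and the counts need not be approximately normal. The argument here uses only that counts are sums and have limited entropy. Formal statements are in Appendix B.

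## 2 One-Sided ARD as a Design Problem

There are $N$ respondents and $n\ge N$ potential contacts. Respondent $i$ links to contact $j$ with probability $m_{ij}$, independently across pairs. Let $G$ be the $N\times n$ matrix of links, $g_i$ its $i$th row, and $M=E[G]$.

This describes a directed network with self-links allowed. It also describes the links between respondents and non-respondents in an undirected network, when at most half of the agents are interviewed. For the upper bounds in that case, one asks only about non-respondents. For the lower bounds, links among respondents can be given a known distribution, so that they only add noise.

### 2.1 Minimax Formulation

A *questionnaire* is a matrix $W\in\{0,1\}^{K\times n}$, whose $k$th row lists the contacts with trait $k$. Any list is allowed, whether it is a natural group or a set of names from a roster. A *survey* consists of $T$ questionnaires and an assignment $t(i)$ of one to each respondent. The researcher knows the survey and observes

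$$y_i=W^{t(i)}g_i,\qquad i=1,\dots,N.$$

The survey may be randomized, but it is drawn in advance and independently of the network. Conventional ARD has $T=1$.

Let $\mathcal M$ be the set of matrices with rank at most $r$ and entries in $[0,\rho]$. Then $d=n\rho$ bounds a respondent's expected degree. The quantity of interest is

$$\mathcal R=\inf_{\text{survey}}\ \inf_{\hat M}\ \sup_{M\in\mathcal M}\ \frac{E\|\hat M-M\|_F^2}{Nn\rho^2}.$$

Reporting $\hat M=0$ shows that $\mathcal R\le1$.

### 2.2 Motivation for Using Products of Answers

Suppose every row of $M$ equals the same vector $v$. The expected answers to a common questionnaire are $Wv$. These are $K$ equations in $n$ unknowns, however many agents are interviewed. Further information must come from fluctuations in the answers.

Arrange the contacts in $b\times b$ grids and make each row and each column a trait. This takes $K=2n/b$ questions. The row and column through $j$ share only $j$, so respondent $i$'s two counts have covariance $m_{ij}(1-m_{ij})$. These covariances form a low-rank matrix. One nuclear-norm penalized regression removes the means, and a second is applied to the products of the residuals.

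The covariance cannot distinguish $m_{ij}$ from $1-m_{ij}$. When probabilities may exceed one half, I use cubes and products of three residuals. Recovering rates from covariances of aggregated counts goes back at least to Vardi (1996). Tseng (2026) uses the second and third cumulants that a shared link creates in ARD.

### 2.3 Rotating the Questionnaire

With several questionnaires, the contacts can be divided into districts, and each respondent asked mainly about one random district. Once districts are small enough, the answers determine the respondent's links in that district exactly. A set of anchor contacts, about whom everyone is asked, ties the districts together. Appendix A gives the procedure. All of its optimization problems are convex.

## 3 Why No Survey Does Better

Select a random fraction $p$ of the contacts, with $p$ somewhat larger than $K/d$. A respondent's links to these contacts have more entropy than $K$ counts can hold, so many link patterns give identical counts. Because counts are additive, they remain identical when the other contacts are added back.

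Averaging over these coincidences produces a change in probabilities that makes one contact more popular and slightly adjusts many others. The effect of this change on any function of the answers can be expressed through interactions between selected contacts. A given pair is selected with probability $p^2$, which is the source of the square in the rate. Near probability one half, a symmetry also suppresses the pairs, and triples take over.

Conditioning a function of a sum on some of its summands is a device used by Dembo, Kagan and Shepp (2001) and Johnson (2020). Random restrictions of polynomial expansions are standard in Boolean analysis (O'Donnell 2014). The simpler step of bounding Fisher information by message length follows Barnes, Han and Özgür (2020).

### 3.1 Mean Squared Error

Fix the rank, ignore logarithmic factors, and cap each expression at one. Propositions 1 and 2 give the following rates.

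| Probability bound | Survey | $\mathcal R$ |
|---|---|---|
| $\rho\le1/3$ | $KT\ge Cd\log n$ | $n/(N\min\{K,d\})$ |
| $\rho\le1/3$ | $KT\le cd/\log^2d$ | $n^2/(NK^2T)$ |
| fixed $\rho\in(1/2,1)$ | $T=1$, $K\le n$ | $n^3/(NK^3)$ |
| $\rho=1$ | $T=1$, $K\le cn/\log n$ | $1$ |

For $K\le d$, the first row is the ratio of unknowns to answers. The second is larger by the factor $n/(KT)$. In a sparse network the error can therefore fall by a factor of about $1/\rho$ as $KT$ crosses a logarithmic window around $d$.

### 3.2 Implications for Existing Methods

Consider an undirected network with $n$ respondents and $n$ non-respondents. Let distinct agents link with probability $1/6+\theta_i+\theta_j$, where $\theta_i=0$ for respondents and $\theta_j\in[0,1/6]$ otherwise. Draw $K=\lceil n^{1/3}\rceil$ traits by fair coin flips. This sequence satisfies the hypotheses of Corollary 1 of AAL with bounded effective rank, so that corollary would give vanishing error. The proof of Proposition 1 shows that every estimator has worst-case error bounded away from zero on this family.

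The difficulty lies in their Lemma 1. The left side of its restricted strong convexity inequality is zero at any matrix whose rows lie in the null space of $W$.

In applications, traits predict links, and Breza et al. (2020) use census characteristics to impute the parameters of non-respondents. Proposition 3 addresses the part of popularity that such information does not predict. Suppose $m_{ij}=m^0_{ij}+\theta_j$, where the baseline is known, is of order $\rho\le1/3$, and may depend on the traits. For independent effects $\theta_j$ with a particular smooth density, the share of their variance explained by the whole survey is at most

$$C\log^2 d\,\left(\frac{KT}{d}+\frac{K\sqrt{NT}}{n}\right).$$

When this is small, the survey says almost nothing about which contacts are unexpectedly popular.

## 4 Conclusion

For one-sided ARD, the total number of traits in the survey matters separately from the number of questions per interview. In the low-rank model with $\rho\le1/3$, a short common questionnaire cannot recover the link probabilities, while rotating questionnaires can attain the parameter-counting rate up to logarithms.

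The results concern orders of magnitude, and I have not optimized constants or logarithms. They do not settle the window around $KT=d$, the exact dependence on the rank in the second and third rows of the table, or surveys that adapt to earlier answers.

## Appendix A: Estimation Algorithm

Write $\ell=\log n$. The letters $c$ and $C$ denote small and large positive constants that may change from line to line. The symbol $\circ$ is the entrywise product, and $\|\cdot\|$ is the spectral or Euclidean norm. The max-norm $\|\Theta\|_{\max}$ is the least value of $\max_i\|a_i\|\max_j\|b_j\|$ over factorizations $\Theta_{ij}=a_i'b_j$. Define

$$\mathtt{fit}(Z,\lambda,\mathcal C)=\operatorname*{argmin}_{\Theta\in\mathcal C}\ \tfrac12\|Z-\Theta\|_F^2+\lambda\|\Theta\|_{nuc}.$$

Three routines estimate a block with $N'\le n$ respondents and $n'\le3n$ contacts. Put $\nu=N'+n'$. Incomplete grids and cubes are filled with fictitious contacts who have no links and are counted in $n'$.

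**decode.** Let $s_0=\lceil C(n'\rho+\ell)\rceil$. Ask about $\lceil Cs_0\ell\rceil$ lists, each containing each contact independently with probability $1/(s_0+1)$. Set $\hat g_{ij}=0$ if $j$ is on a list for which $i$ answers zero, and $\hat g_{ij}=1$ otherwise. This is a standard group testing rule (Aldridge et al. 2019). Return

$$\mathtt{fit}\big(\hat G,\ C(\sqrt{\rho\nu\ell}+\ell),\ [0,\rho]^{N'\times n'}\big).$$

**grid($b$).** Arrange the contacts in $b\times b$ grids and ask about all $2n'/b$ rows and columns. Let $Y^h_{ij}$ be $i$'s count on the line through $j$ in direction $h$. Put $s=b\rho$, $\lambda_1=C\ell\sqrt{bs\nu}$ and $\lambda_2=C\ell^{5/2}s\sqrt\nu$. Compute

$$\hat Z^h=Y^h-\mathtt{fit}\big(Y^h,\lambda_1,[0,b]^{N'\times n'}\big),\qquad \hat\Sigma=\mathtt{fit}\big(\hat Z^1\circ\hat Z^2,\lambda_2,\{\|\Theta\|_{\max}\le2r\rho\}\big).$$

For each entry, return the $m\in[0,\rho]$ for which $m(1-m)$ is closest to $\hat\Sigma_{ij}$.

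**cube($b$).** Arrange the contacts in $b\times b\times b$ cubes and ask about all $3n'/b$ axis-parallel lines. Compute $\hat Z^1,\hat Z^2,\hat Z^3$ and $\hat\Sigma$ as above. With $\lambda_3=C\ell^2b^{3/2}\sqrt\nu$, compute

$$\hat\Gamma=\mathtt{fit}\big(\hat Z^1\circ\hat Z^2\circ\hat Z^3,\lambda_3,\{\|\Theta\|_{\max}\le6r^{3/2}\}\big).$$

Return the $m\in[0,\rho]$ for which $(m(1-m),\,m(1-m)(1-2m))$ is closest to $(\hat\Sigma_{ij},\hat\Gamma_{ij})$.

For $\rho\le1/3$, the full procedure is as follows.

1. Make each contact an anchor independently with probability $\gamma=\min\{1,cK/(d\ell)\}$. Use at most $K/2$ questions to run **decode** on all respondents and the anchors. Let $A$ be the output divided by $\sqrt\gamma$.
2. Divide the contacts into $T'$ districts of nearly equal size. Assign respondents to districts independently and uniformly. If $KT\le d$, take $T'=T$ and run **grid**($\lceil12n/(KT)\rceil$) in each district. If $KT\ge Cd\ell$, take $T'=\lceil Cd\ell/K\rceil\le T$ and run **decode**. Call the outputs $\hat M_t$.
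3. Let $A_t$ contain the rows of $A$ assigned to district $t$. With $\lambda=CT'n\rho^2\ell$, let $\hat V_t$ minimize
$$T'\|\hat M_t-A_tV\|_F^2+\lambda\|V\|_F^2.$$
Estimate the district's columns of $M$ by $A\hat V_t$, clipped to $[0,\rho]$.

If step 1 would exceed its question budget, return zero.

## Appendix B: Proofs of the Results

Throughout, $1\le r\le N\le n$, $n\ge6$ and $d=n\rho\ge2$. Constants are absolute, except that those in Proposition 2 may depend on $\rho$.

**Proposition 1.** *Let $\rho\le1/3$.*

*(a) The following lower bound holds if $KT\le cd/\log^2d$, and the upper bound holds if $KT\le d$:*

$$c\min\Big\{1,\frac{rn^2}{NK^2T\log^4d}\Big\}\le\mathcal R\le C\,\frac{r^2n^2\ell^5}{NK^2T}.$$

*(b) The following lower bound always holds, and the upper bound holds if $KT\ge Cd\ell$:*

$$c\min\Big\{1,\frac{rn}{N\min\{K\log d,\,d\}}\Big\}\le\mathcal R\le C\,\frac{rn\ell^2}{N\min\{K,d\}}.$$

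**Proposition 2.** *Let $T=1$ and $K\le n$. If $1/2<\rho<1$, then*

$$c\min\Big\{1,\frac{rn^3}{NK^3\ell^3}\Big\}\le\mathcal R\le C\,\frac{r^3n^3\ell^5}{NK^3}.$$

*If $\rho=1$, then $\mathcal R\ge\frac14-K\log(n+1)/(2n)$.*

**Proposition 3.** *Let $\rho\le1/3$. Fix any survey and any $M^0$ with entries in $[\rho/10,\rho/2]$. Let $m_{ij}=m^0_{ij}+\theta_j$, where the $\theta_j$ are independent with density $\varphi(x)\propto\sin^2(2\pi x/\rho)$ on $[0,\rho/2]$. Then*

$$\frac{\sum_j\operatorname{Var}(E[\theta_j\mid y_1,\dots,y_N])}{\sum_j\operatorname{Var}(\theta_j)}\le C\log^2d\,\Big(\frac{KT}d+\frac{K\sqrt{NT}}n\Big).$$

The proofs use five lemmas. The first three bound the information in one respondent's answers. The last two analyze the routines of Appendix A.

### B.1 The Information in One Interview

Fix a questionnaire $W$ with columns $w_j$. Let $X$ have independent Bernoulli entries with means at most $\rho$, and put $Y_B=\sum_{j\in B}w_jX_j$. A nonnegative integer variable with mean at most $d$ has entropy at most $\log(e(1+d))$. So $Y_B$ has entropy at most $H=K\log(e(1+d))$. Independence and Pinsker's inequality give, for mutual information $I$,

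$$\sum_{j\in B}I(X_j;Y_B)\le H,\qquad I(X_j;Y_B)\ge2\operatorname{Var}(E[X_j\mid Y_B]).\tag{1}$$

The following definitions use a reference law in which all means equal some $q\le\min\{\rho,1/2\}$. Put

$$\sigma^2=q(1-q),\qquad\chi_j=(X_j-q)/\sigma,\qquad\psi_{j,B}=E[\chi_j\mid Y_B].$$

Let $J_B$ be the covariance matrix of $(\psi_{j,B})_{j\le n}$. It vanishes outside $B\times B$, has entries $E[\chi_k\psi_{j,B}]$, and satisfies $0\preceq J_B\preceq\operatorname{diag}(1_B)$.

Let $B$ contain $j$, and each other contact independently with probability $p$. Write $\iota_j(p)$ and $\eta_j(p)$ for the averages over $B$ of $I(X_j;Y_B)$ and $J_B(j,j)$. By (1),

$$\sum_j\iota_j(p)\le H/p,\qquad\sum_j\eta_j(p)\le H/(pq).\tag{2}$$

The factor $1/q$ in (2) allows for rare answers that reveal a link outright. The first lemma shows that, for most contacts, such answers are exponentially rare.

**Lemma 1.** *If $L$ is a positive integer and $\iota_j(p/L)\le q/8$, then $\eta_j(p)\le16L\,\iota_j(p)+2^{2-L}$.*

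*Proof.* Assign the elements of $B\setminus\{j\}$ independently and uniformly to sets $B_1,\dots,B_L$. Let $\mu_l$ be the law of $Y_{B_l}$, and let $\mathsf S$ translate a measure by $w_j$. The laws of $Y_B$ given $X_j=0$ and $X_j=1$ are $P_0=\mu_1*\cdots*\mu_L$ and $P_1=\mathsf SP_0$.

Let $\tau_l$ be the total variation distance between $\mu_l$ and $\mathsf S\mu_l$. The measure $\zeta_l=\mathsf S^{-1}(\mathsf S\mu_l-\mu_l)_+$ has mass $\tau_l$. It satisfies $\zeta_l\le\mu_l$ and $\mathsf S\mu_l\le\mu_l+\mathsf S\zeta_l$. Put

$$Q_l=\zeta_1*\cdots*\zeta_l*\mu_{l+1}*\cdots*\mu_L.$$

A translation can be applied to any factor of a convolution, so $\mathsf SQ_{l-1}\le P_0+\mathsf SQ_l$. Therefore

$$P_1\le LP_0+\mathsf SQ_L,$$

where $Q_L$ has mass $\prod_l\tau_l$.

Let $P=(1-q)P_0+qP_1$, $z=P_1/P\le1/q$ and $\mathcal E=\{z>4L\}$. Since $LP_0(\mathcal E)\le2LP(\mathcal E)\le P_1(\mathcal E)/2$, we get $P_1(\mathcal E)\le2\prod_l\tau_l$. On $\mathcal E$ we have $(z-1)^2\le z/q$. Off $\mathcal E$ we have $(z-1)^2\le8L(z\log z-z+1)$. Also $q\,\mathrm{KL}(P_1\|P)\le I(X_j;Y_B)$. Hence

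$$J_B(j,j)=\frac q{1-q}E_P(z-1)^2\le16L\,I(X_j;Y_B)+4\prod_l\tau_l.$$

Pinsker's inequality gives $I(X_j;Y_{B_l\cup\{j\}})\ge2q(1-q)^2\tau_l^2\ge q\tau_l^2/2$. The hypothesis thus implies $E\tau_l\le1/2$. Each $\tau_l$ is a decreasing function of the set $B_l$, since adding independent noise reduces total variation. The indicators $1\{k\in B_l\}$ come from independent multinomial trials and are negatively associated (Joag-Dev and Proschan 1983). So $E\prod_l\tau_l\le\prod_lE\tau_l\le2^{-L}$. ∎

Now let $X$ have mean vector $v$, and let $\mathcal I(v)$ be the Fisher information of $WX$. Call $v$ *admissible* if, for all $k$,

$$v_k\le10q\quad\text{and}\quad v_k^\dagger:=2v_k-q\in[q/2,\,3/4].$$

Any function $f$ of $WX$ has an orthogonal expansion $f=\sum_Sf_S\prod_{k\in S}(X_k-v_k)$. Put $\hat f_S^2=f_S^2\prod_{k\in S}v_k(1-v_k)$, so that $\sum_S\hat f_S^2=E_vf^2$. Then

$$E_{v+h}f=\sum_Sf_S\prod_{k\in S}h_k,\qquad u'\mathcal I(v)u=\max_{E_vf^2\le1}\Big(\sum_ku_kf_k\Big)^2.\tag{3}$$

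The second lemma constructs the direction described in Section 3. This direction does not depend on $v$.

**Lemma 2.** *Let $v$ be admissible, $p\le1/2$ and $\eta_j(1/2)\le p$. Fix a set $D$ not containing $j$. Let $B$ contain $j$, and each element of $D$ independently with probability $p$. With $e_j$ the $j$th unit vector, put*

$$u=e_j-E[J_Be_j],\qquad\bar\eta=E[J_B(j,j)].$$

*For every function $f$ of $WX$ with $E_vf^2\le1$:*

*(i) $\sum_{S\ni j,\,|S|\le3}\hat f_S^2\le Cp$.*

*(ii) $(\sum_ku_kf_k)^2\le C\bar\eta p^2/q$.*

*(iii) If $q=v_j=1/2$ and $|v_k-1/2|\le\sqrt p$ on $D$, then $(\sum_ku_kf_k)^2\le Cp^3$.*

*Proof.* Consider an auxiliary experiment. Put $j$ in $B$. Independently, put each $k\in D$ in $B$ with probability $p$, in $B^\dagger$ with probability $p$, and otherwise in neither. Draw $X_k$ with mean $q$ on $B$ and mean $v_k^\dagger$ on $B^\dagger$. Write $A=B\cup B^\dagger$ and $\psi=\psi_{j,B}$. The experiment has two properties.

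- Given $A$, the variables $X_k$, $k\in A$, are independent, with mean $v_k$ for $k\ne j$. The law of $X_j$ is at most twice the Bernoulli($v_j$) law.
- Given $(B,B^\dagger,X_{B^\dagger})$, a function of $Y_A$ is a function of $Y_B$. It is therefore orthogonal to $\chi_j-\psi$.

(i) Run the experiment with $D=\{k:k\ne j\}$ and $1/2$ in place of $p$, so that $A$ contains every contact. With sums over $S\ni j$, $|S|\le3$, define

$$\Lambda=\sum_Sf_S\prod_{k\in S\setminus j}1\{k\in B^\dagger\}(X_k-v_k^\dagger),\qquad\omega=\sum_Sf_S^2\prod_{k\in S\setminus j}v_k^\dagger(1-v_k^\dagger).$$

Expanding $f$ and using independence across contacts gives

$$E[\chi_jf\Lambda]=\sigma\sum_Sf_S^2\prod_{k\in S\setminus j}\tfrac12v_k^\dagger(1-v_k^\dagger)\ge\sigma\omega/4.$$

By the second property, the left side equals $E[\psi f\Lambda]$. By the first, $Ef^2\le2$. Given $B$, the variables $\psi$ and $\Lambda$ are independent and $E[\Lambda^2\mid B]\le\omega$. Cauchy–Schwarz gives $\sigma^2\omega^2/16\le2\eta_j(1/2)\,\omega$, so $\sigma^2\omega\le32p$. Admissibility gives $v_j(1-v_j)\le20\sigma^2$ and $v_k(1-v_k)\le6v_k^\dagger(1-v_k^\dagger)$, which proves (i).

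(ii) Return to the given $D$ and $p$. Because $WX=Y_A+Y_{A^c}$, the polynomial

$$E_v[f\mid X_A]=f_\emptyset+\sum_{k\in A}f_k(X_k-v_k)+R_2+R_3$$

is a function of $Y_A$. Here $R_2$ and $R_3$ collect the terms with $S\subseteq A$ and $|S|=2$ or $|S|\ge3$, respectively.

Multiply by $\chi_j-\psi$ and take expectations in the experiment. The left side gives zero. The constant and linear terms give $\sigma\sum_ku_kf_k$. Also $E[\chi_j(R_2+R_3)\mid A]=0$, since each term has an independent centered factor with $k\ne j$. Thus

$$\sigma\sum_ku_kf_k=E[\psi R_2]+E[\psi R_3].\tag{4}$$

The probability that $S\subseteq A$ is at most $(2p)^{|S\setminus j|}$. The first property and (i) therefore give

$$ER_2^2\le Cp^2,\qquad ER_3^2\le Cp^3.$$

Since $E\psi^2=\bar\eta$, Cauchy–Schwarz in (4) proves (ii).

(iii) It remains to improve the bound on $E[\psi R_2]$. For $k\in D\cup\{j\}$, put

$$z_k=1\{k\in B\}(X_k-\tfrac12),\qquad\epsilon_k=(\tfrac12-v_k)\frac{1\{k\in B\}-p}{1-p}.$$

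Then $\epsilon_j=0$ and

$$E[R_2\mid B,X_B]=\sum_{k<l}f_{kl}(z_k+\epsilon_k)(z_l+\epsilon_l).$$

Replacing $X_B$ by $1-X_B$ preserves its law and changes the sign of $\psi$. So only the odd part $\sum_{k\ne l}f_{kl}z_k\epsilon_l$ contributes to $E[\psi R_2]$. Its terms are orthogonal. Moreover $E\epsilon_l^2\le2p^2$, $Ez_j^2\le1$, and $Ez_k^2\le p$ for $k\ne j$. By (i), its second moment is at most $Cp^3$. ∎

The third lemma is the main information inequality.

**Lemma 3.** *Let $\rho\le1/3$ and $C_0K\log^2d/d\le\beta\le1$, where $C_0$ is a large constant. For every questionnaire there is a subspace of codimension at most $\beta n$ whose orthogonal projection $P$ satisfies*

$$\rho^2\operatorname{tr}(P\,\mathcal I(v))\le C\Big(\frac{K^2\log^4d}{\beta n}+\frac1d\Big)\qquad\text{for all }v\in[\rho/10,\rho]^n.$$

*Proof.* Take $q=\rho/10$, so that every such $v$ is admissible. Put $L=\lceil2\log_2d\rceil$ and $p=24LH/(\beta nq)$. The condition on $\beta$ ensures $p\le1/2$.

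Let $\mathcal G$ be the set of $j$ with $\iota_j(p/L)\le q/8$ and $\eta_j(1/2)\le p$. By (2), at most $(8L+2)H/(pq)$ contacts lie outside $\mathcal G$.

Let $B$ contain every contact independently with probability $p$, and put $U=\mathrm{Id}-E[J_B]/p$. Then $0\preceq U\preceq\mathrm{Id}$. The $j$th column $u^j$ of $U$ is the vector of Lemma 2 with $D=\{k:k\ne j\}$, and its $j$th entry is $1-\eta_j(p)$. The matrix $Q=\sum_{j\in\mathcal G}u^j(u^j)'$ satisfies $Q\preceq U^2\preceq\mathrm{Id}$ and

$$\operatorname{tr}(\mathrm{Id}-Q)\le|\mathcal G^c|+2\sum_j\eta_j(p)\le\frac{12LH}{pq}=\frac{\beta n}2.$$

So at most $\beta n$ eigenvalues of $Q$ are below $1/2$. Let $P$ project on the remaining eigenvectors, so that $P\preceq2Q$. By (3), Lemma 2(ii), Lemma 1 and (2),

$$\operatorname{tr}(P\,\mathcal I(v))\le\frac{Cp^2}q\sum_{j\in\mathcal G}\eta_j(p)\le\frac{Cp^2}q\Big(\frac{LH}p+\frac n{d^2}\Big).$$

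Substituting for $p$ in the first term and using $p\le1$ in the second finishes the proof. ∎

### B.2 The Penalized Regressions

The next lemma is the usual argument for nuclear-norm penalties (Negahban and Wainwright 2011), with an allowance for first-stage error.

**Lemma 4.** *Let $\Theta\in\mathcal C$ have rank at most $k$. Suppose that for all $\Delta\in\mathcal C-\Theta$,*

$$\langle Z-\Theta,\Delta\rangle\le\tfrac\lambda2\|\Delta\|_{nuc}+\tfrac14\|\Delta\|_F^2+\delta.$$

*Then $\Delta=\mathtt{fit}(Z,\lambda,\mathcal C)-\Theta$ satisfies $\|\Delta\|_F^2+\lambda\|\Delta\|_{nuc}\le C(k\lambda^2+\delta)$.*

*Proof.* Let $\Delta_2$ be $\Delta$ projected off the row and column spaces of $\Theta$. Then $\Delta-\Delta_2$ has rank at most $2k$, and $\|\Theta+\Delta_2\|_{nuc}=\|\Theta\|_{nuc}+\|\Delta_2\|_{nuc}$. Hence

$$\|\Theta+\Delta\|_{nuc}\ge\|\Theta\|_{nuc}+\|\Delta\|_{nuc}-2\sqrt{2k}\|\Delta\|_F.$$

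Comparing the objective at $\Theta+\Delta$ and at $\Theta$ gives $\frac14\|\Delta\|_F^2+\frac\lambda2\|\Delta\|_{nuc}\le2\sqrt{2k}\,\lambda\|\Delta\|_F+\delta$. The claim follows. ∎

Below, "with high probability" means with probability at least $1-Cn^{-5}$. I use the following standard facts for matrices with dimensions at most $Cn$.

- **Matrix Bernstein** (Tropp 2012). Let $X_k$ be independent and centered, with $\|X_k\|\le1$. If $\|\sum EX_kX_k'\|$ and $\|\sum EX_k'X_k\|$ are at most $V$, then $\|\sum X_k\|\le C(\sqrt{V\ell}+\ell)$ with high probability.
- **Matrix Chernoff** (Tropp 2012). Let $S$ be a sum of independent positive semidefinite matrices of norm at most $a$. With high probability, $\frac12ES-Ca\ell\,\mathrm{Id}\preceq S\preceq2ES+Ca\ell\,\mathrm{Id}$. This form follows by applying the usual inequality to $S+Ca\ell\,\mathrm{Id}$, normalized to have mean $\mathrm{Id}$.
- **Max-norm bounds** (Linial et al. 2007). One has $\|\Theta\|_{\max}\le\sqrt{\operatorname{rank}\Theta}\,\max_{ij}|\Theta_{ij}|$. Grothendieck's inequality gives $|\langle F,\Theta\rangle|\le2\|F\|_\square\|\Theta\|_{\max}$, where $\|F\|_\square$ is the maximum of $x'Fy$ over vectors with entries in $[-1,1]$.

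Taking tensor products of factorizations shows that the max-norm is submultiplicative under $\circ$. The identity $x'(F\circ F_1)y=\langle\operatorname{diag}(x)F\operatorname{diag}(y),F_1\rangle$ gives

$$\|F\circ F_1\|_\square\le\min\{\|F\|_{nuc}\|F_1\|,\ \|F\|_F\|F_1\|_F\}.\tag{5}$$

**Lemma 5.** *With high probability, the squared Frobenius error on a block is at most:*

*(i) $Cr(\rho\nu\ell+\ell^2)$ for **decode**;*

*(ii) $Cr^2\ell^5s^2\nu$ for **grid**($b$), if $\rho\le1/3$ and $s=b\rho\ge1$;*

*(iii) $Cr^3\ell^5b^3\nu$ for **cube**($b$), if $1/2<\rho<1$ and $b\ge2$, with $C$ depending on $\rho$.*

*Proof.* Write $G$ and $M$ for their restrictions to the block.

(i) With high probability every respondent has at most $s_0$ links. A given non-link is then exposed by each list with probability at least $1/(e(s_0+1))$. A union bound gives $\hat G=G$. Apply matrix Bernstein to $G-M$, and then Lemma 4 with $\delta=0$.

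(ii) *First stage.* Let $W_h$ hold the lists in direction $h$, so that $\|W_h\|=\sqrt b$. Then $Z^h:=Y^h-EY^h=(G-M)W_h'W_h$. Matrix Bernstein applies to $(G-M)W_h'$ with $V=s\nu$ and gives $\|Z^h\|\le\lambda_1/2$. Since $EY^h$ has rank at most $r$, Lemma 4 shows that $\Delta^h=Z^h-\hat Z^h$ satisfies

$$\|\Delta^h\|_F^2+\lambda_1\|\Delta^h\|_{nuc}\le Cr\lambda_1^2.\tag{6}$$

*Noise in the products.* The matrix $Z^1\circ Z^2$ has independent rows and mean $\Sigma=M-M\circ M$. This mean has rank at most $2r^2$ and max-norm at most $2r\rho$. Fix $i$ and write $\xi_k=g_{ik}-m_{ik}$. For a vector $x$, the sum $\sum_jx_jZ^1_{ij}Z^2_{ij}$ consists of terms $x_j\xi_k\xi_l$, with $k$ and $l$ on the two lines through $j$.

The ordered pair $(k,l)$ determines $j$, and $k=l$ forces $k=l=j$. Each monomial thus arises at most twice, and distinct monomials are uncorrelated. The variance of the sum is at most $(2s^2+\rho)\|x\|^2$, so each row has covariance at most $3s^2\,\mathrm{Id}$.

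By the scalar Bernstein inequality, all $|Z^h_{ij}|\le C\sqrt s\,\ell$ with high probability. The centered rows then have squared norm at most $C\nu s^2\ell^4$. Replace any centered row that exceeds this bound by zero, which can only decrease its second moment matrix. Matrix Chernoff, applied to the outer products of these rows, gives

$$\|Z^1\circ Z^2-\Sigma\|\le\lambda_2/2.\tag{7}$$

*Second stage.* By (5) and (6), $\|\hat Z^1\circ\hat Z^2-Z^1\circ Z^2\|_\square\le Cr\lambda_1^2$. By Grothendieck's inequality, Lemma 4 applies with $\delta=Cr^2\rho\lambda_1^2$. This gives

$$\|\hat\Sigma-\Sigma\|_F^2\le Cr^2\ell^5s^2\nu.\tag{8}$$

The map $m\mapsto m(1-m)$ has slope at least $1/3$ on $[0,1/3]$, which proves (ii).

(iii) Any two directions of a cube form grids. The proofs of (6)–(8) did not use $\rho\le1/3$, so these bounds hold for each pair of directions. The mean of $Z^1\circ Z^2\circ Z^3$ is

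$$\Gamma=M-3M\circ M+2M\circ M\circ M,$$

which has rank at most $3r^3$ and max-norm at most $6r^{3/2}$.

Expand $\sum_jx_jZ^1_{ij}Z^2_{ij}Z^3_{ij}$ as before. Monomials in three distinct contacts are orthogonal and arise at most six times each. Their total variance is at most $6b^3\|x\|^2$. Every other term has the form $x_j\xi_j^2\xi_k$, with $k$ on a line through $j$. In each direction these terms are independent across lines, and Cauchy–Schwarz within lines bounds their total variance by $Cb^2\|x\|^2$. Hoeffding's inequality gives $|Z^h_{ij}|\le C\sqrt{b\ell}$ with high probability. The argument for (7) now yields

$$\|Z^1\circ Z^2\circ Z^3-\Gamma\|\le\lambda_3/2.$$

Up to signs and permutations of the directions, replacing each $Z^h$ by $\hat Z^h$ adds three kinds of terms.

- The term $\Delta^1\circ(Z^2\circ Z^3-\Sigma)$ has $\square$-norm at most $Cr\lambda_1\lambda_2$, by (5)–(7).
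- Terms with at least two factors $\Delta^h$ have $\square$-norm at most $Crb\lambda_1^2$, since the entries of the remaining factor are at most $b$ in absolute value.
- The term $\Delta^1\circ\Sigma$ has squared Frobenius norm at most $Cr\lambda_1^2$.

Thus Lemma 4 applies with $\delta=Cr^{5/2}\ell^4b^3\nu$, and $\|\hat\Gamma-\Gamma\|_F^2\le Cr^3\ell^4b^3\nu$. Finally, the map $m\mapsto(m(1-m),\,m(1-m)(1-2m))$ is injective with nonzero derivative on $[0,\rho]$, so its inverse is Lipschitz. ∎

### B.3 Proofs of the Propositions

**Proof of Proposition 1, lower bounds.** Divide the respondents into $r$ groups of size at most $2N/r$. In each group let $m_{ij}=\rho/2+\theta_j$, with the $\theta_j$ drawn independently from the density $\varphi$ of Proposition 3. Use independent draws for different groups. Then $M\in\mathcal M$. The prior does not depend on the survey, so we may condition on the survey. It suffices to bound the Bayes risk for one group's vector $\theta$, about which the other groups carry no information.

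Let $\mathcal J$ be the sum of the Fisher information matrices of the group's respondents. The density $\varphi$ has Fisher information $16\pi^2/\rho^2$. For any fixed orthogonal projection $P$, the van Trees inequality (Gill and Levit 1995) states that

$$E\|\hat\theta-\theta\|^2\ge\frac{(\operatorname{tr}P)^2}{E\operatorname{tr}(P\mathcal J)+16\pi^2\operatorname{tr}P/\rho^2}.$$

If $\operatorname{tr}P\ge n/2$, this gives

$$\frac{E\|\hat\theta-\theta\|^2}{n\rho^2}\ge\frac c{1+\rho^2E\operatorname{tr}(P\mathcal J)/n}.\tag{9}$$

For (a), apply Lemma 3 to each questionnaire with $\beta=1/(2T)$. Let $P$ project on the intersection of the $T$ subspaces. Then $\operatorname{tr}P\ge n/2$, and $P$ is dominated by each of the $T$ projections. Hence

$$\frac{\rho^2\operatorname{tr}(P\mathcal J)}n\le C\Big(\frac{NK^2T\log^4d}{rn^2}+1\Big).$$

For (b), take $P=\mathrm{Id}$. By (1),

$$\operatorname{tr}\mathcal I(v)=\sum_j\frac{\operatorname{Var}(E[X_j\mid WX])}{v_j^2(1-v_j)^2}\le\frac{C\min\{H,d\}}{\rho^2}.$$

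In both cases (9) applies to every row of $M$ and gives the claim.

**Proof of Proposition 1, upper bounds.** We may assume the claimed bound is below one. In either case this implies $K\ge C\ell^2$ and $d\ge N\rho\ge C\ell^2$, with $C$ as large as needed. There are $O(n)$ high-probability events below. Because the estimate is clipped, their failures add only $O(n^{-4})$ to the risk.

*Anchors.* With high probability there are at most $2\gamma n$ anchors, and step 1 fits its budget. Let $A^0$ be the anchor columns of $M$ divided by $\sqrt\gamma$. Matrix Chernoff gives

$$MM'\preceq2A^0(A^0)'+\lambda_0\mathrm{Id},\qquad\lambda_0=CN\rho^2\ell/\gamma.$$

Hence $M=[\sqrt2A^0,\sqrt{\lambda_0}\,\mathrm{Id}]\,O$ for some $O$ with $\|O\|\le1$. Projecting on the row space of $M$, we may take $O$ to have rank at most $r$. So there is a matrix $V$ with

$$\|V\|^2\le2,\qquad\|V\|_F^2\le2r,\qquad\|M-A^0V\|_F^2\le r\lambda_0.$$

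By Lemma 5(i), the remainder $F=M-AV$ satisfies

$$\frac{\|F\|_F^2}{Nn\rho^2}\le Cr\ell\Big(\frac1{\gamma d}+\frac1{N\rho}\Big)\le\frac{Crn\ell^2}{N\min\{K,d\}}.\tag{10}$$

The matrices $A$, $V$ and $F$ do not depend on the assignment of respondents to districts.

*Combining districts.* The rows of $A$ have squared norm at most $2n\rho^2$. Matrix Chernoff gives $A'A\preceq2T'A_t'A_t+\lambda\,\mathrm{Id}$ for every $t$. Let $V_t$ be the columns of $V$ in district $t$. Since $\hat V_t$ minimizes a nonnegative quadratic,

$$\|A(\hat V_t-V_t)\|_F^2\le2T'\|A_t(\hat V_t-V_t)\|_F^2+2\lambda\|\hat V_t-V_t\|_F^2\le2T'\|\hat M_t-A_tV_t\|_F^2+2\lambda\|V_t\|_F^2.$$

Let $M_t$ and $F_t$ be the blocks of $M$ and $F$ surveyed in district $t$, so that $A_tV_t=M_t-F_t$. Averaged over assignments, $T'\sum_t\|F_t\|_F^2$ equals $\|F\|_F^2$. Summing over $t$, the risk is at most a constant times (10), plus

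$$\frac{CT'\sum_t\varepsilon_t}{Nn\rho^2}+\frac{CrT'\ell}N,\tag{11}$$

where $\varepsilon_t$ is the bound of Lemma 5 for district $t$.

*Case (a).* Here $T'=T$ and $b=\lceil12n/(KT)\rceil$. We have $b\rho\ge1$ because $KT\le d$, and $b^2\le n/T$ because the claimed bound is below one. A padded district has at most $3n/T$ contacts, so **grid** uses at most $K/2$ questions. Lemma 5(ii) gives $\sum_t\varepsilon_t\le Cr^2\ell^5b^2\rho^2n$. Both (10) and (11) are therefore at most $Cr^2\ell^5n^2/(NK^2T)$.

*Case (b).* The choice of $T'$ lets **decode** fit within $K/2$ questions, and $T'\ell\le Cd$. Lemma 5(i) gives $\sum_t\varepsilon_t\le Crd\ell$. So (11) is at most $Cr\ell T'/(N\rho)\le Crn\ell^2/(N\min\{K,d\})$. ∎

**Proof of Proposition 2.** For the upper bound, assume it is below one and run **cube**($b$) on all agents with $b=\lceil6n/K\rceil$. Then $b^3\le n$, there are at most $2n$ contacts after padding, and at most $K$ questions are used. Apply Lemma 5(iii).

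For the lower bound, put $q=1/2$ and $p=24H/n$. If $p>1/2$, it suffices to show $\mathcal R\ge c\min\{1,r/N\}$. This follows from Proposition 1(b) applied to the subclass with entries at most $1/3$. So assume $p\le1/2$.

*The prior.* As before, use $r$ independent groups, each with a common row $v$. Put $t^2=c\min\{1,r/(Np^3)\}$ and $a=26t\sqrt p$. Let $D$ contain each contact independently with probability $1/2$, and reveal $D$ to the researcher. Draw the coordinates of $v$ independently as follows.

- Off $D$, let $v_k=1/2\pm t$ with a fair sign.
- On $D$, let $v_k-1/2$ have density proportional to $\cos^2(\pi x/(2a))$ on $[-a,a]$.

For small $c$, all coordinates lie in $[3/8,\min\{5/8,\rho\}]$, so $v$ is admissible. Also $a\le\sqrt p$. This prior does not depend on the survey, on which we condition.

*The comparison.* Call $j\notin D$ a *target* if $\eta_j(1/2)\le p$ and the quantity $\bar\eta$ of Lemma 2 is at most $1/2$. Given $j\notin D$, the mean of $\bar\eta$ over $D$ is $\eta_j(p/2)$. By (2) and Markov's inequality, the expected number of targets is at least $(n-12H/p)/2=n/4$.

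Fix a target $j$, and divide the vector $u$ of Lemma 2 by $1-\bar\eta$, so that $u_j=1$. The entry $J_B(k,j)$ vanishes unless $k\in B$. Cauchy–Schwarz therefore gives

$$\sum_{k\ne j}u_k^2\le4p\,E\|J_Be_j\|^2\le4p.\tag{12}$$

When $v_j=1/2\pm t$, write $v=v^0\pm tu$. The two resulting laws of $v^0$ differ by a translation of $2tu$ on the coordinates in $D$. Each of those coordinates has prior Fisher information $\pi^2/a^2$. So the total variation distance between the two laws is at most $2\pi t\sqrt p/a\le1/4$. On their common support, $v^0_j=1/2$ and $|v_k^0-1/2|\le a$ on $D$.

Fix such a $v^0$. Let $P_0$ and $P_\pm$ be the laws of one respondent's answers at $v^0$ and $v^0\pm tu$. For $E_0f^2\le1$, expanding at $v^0$ by (3) gives

$$E_+f-E_-f=2\sum_{|S|\text{ odd}}t^{|S|}f_S\prod_{k\in S}u_k.$$

The terms with $|S|=1$ total at most $Ctp^{3/2}$, by Lemma 2(iii). Those with $|S\setminus j|\ge3$ total at most $Ct^3p^{3/2}$, by Cauchy–Schwarz and (12). Those with $j\in S$ and $|S|=3$ obey the same bound, using Lemma 2(i) as well. Maximizing over $f$ gives

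$$\sum_y\frac{(P_+(y)-P_-(y))^2}{P_0(y)}\le Ct^2p^3.\tag{13}$$

The likelihood ratios of the underlying links are $\prod_k(1\pm tu_ks_k)$, where $s_k=(X_k-v_k^0)/(v_k^0(1-v_k^0))$ and $|s_k|\le8/3$. Their sum is at least $2\prod_k(1-t^2u_k^2s_k^2)^{1/2}\ge1$. Hence $P_++P_-\ge P_0$, and (13) bounds the squared Hellinger distance between $P_+$ and $P_-$.

By the choice of $t$, the two laws of all the group's answers given $v^0$ are within $1/4$ in total variation. After integrating over $v^0$, they are within $1/2$. The Bayes risk for $v_j$ is therefore at least $t^2/2$. Summing over targets proves the lower bound.

Finally, if $\rho=1$, let all rows equal one uniformly random $v\in\{0,1\}^n$. The data are then $Wv$, whose entropy is at most $K\log(n+1)$. The argument for (1) gives $\sum_j\operatorname{Var}(E[v_j\mid Wv])\le K\log(n+1)/2$, which proves the last claim. ∎

**Proof of Proposition 3.** Put $\alpha=C_0\log^2d\,(KT/d+K\sqrt{NT}/n)$. We may assume $\alpha\le1$. Apply Lemma 3 to each questionnaire with $\beta=\alpha/T$, and let $P$ project on the intersection of the subspaces. Let $\mathcal J$ be the Fisher information about $\theta$ in all the answers. Lemma 3 is uniform in $v$, so it covers every respondent, whatever their row of $M^0$. Hence

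$$\operatorname{tr}(\mathrm{Id}-P)\le\alpha n,\qquad\rho^2\operatorname{tr}(P\mathcal J)\le C\alpha n.\tag{14}$$

Let $\mu=\rho/4$ and $\kappa(x)=\varphi(x)^{-1}\int_0^x(\mu-z)\varphi(z)\,dz$. Since $\varphi$ is symmetric and unimodal, $0\le\kappa\le\mu^2$. Put $h_j=E[\theta_j\mid y_1,\dots,y_N]-\mu$ and $u=Pe_j$, and let $\mathsf s$ be the score vector of the answers.

The function $\kappa(\theta_j)\,E_\theta[h_j]\prod_k\varphi(\theta_k)$ vanishes on the boundary of $[0,\rho/2]^n$. Its derivative in direction $u$ therefore integrates to zero. This gives

$$P_{jj}Eh_j^2=E\Big[h_j\,\kappa(\theta_j)\Big(\sum_{k\ne j}u_k\frac{\varphi'(\theta_k)}{\varphi(\theta_k)}+u'\mathsf s\Big)\Big].$$

The prior scores are uncorrelated with each other and with $\mathsf s$, and $\sum_{k\ne j}u_k^2\le1-P_{jj}$. By Cauchy–Schwarz,

$$P_{jj}^2Eh_j^2\le C\rho^2\big(1-P_{jj}+\rho^2E[u'\mathcal Ju]\big).$$

Add the bound $(1-P_{jj}^2)Eh_j^2\le2\rho^2(1-P_{jj})$ and sum over $j$. By (14), $\sum_jEh_j^2\le C\alpha n\rho^2$. The variance of $\theta_j$ is a fixed multiple of $\rho^2$, so the claim follows. ∎

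The threshold quoted in the introduction is a consequence of Proposition 1.

**Corollary 1.** *Let $T=1$, $\rho\le1/3$ and $r$ be fixed. Suppose $n\to\infty$ and $N\rho/\log^2n\to\infty$. Put $K^*=\min\{d,\,n/\sqrt N\}$. If $K\le cK^*/\log^2d$, then $\mathcal R$ stays bounded away from zero. If $K\ge K^*\log^4n$, then $\mathcal R\to0$.*

*Proof.* The first claim is Proposition 1(a). For the second, use part (b) when $K\ge Cd\ell$. Otherwise $K^*=n/\sqrt N$ for large $n$, and part (a) applies with $\min\{K,\lfloor d\rfloor\}\ge c\ell^3n/\sqrt N$ questions. ∎
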